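# Quantizer Range Limitations of MIMO Networked Control Systems with Non-Minimum Phase Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tracking limitations of networked control systems are usually derived by assuming that the quantizers do not overload. This paper asks how large their ranges must be for some controller to make that assumption true. We consider continuous-time, right-invertible plants with simple unstable poles and non-minimum phase (NMP) zeros. The output is regulated to zero through fixed encoder gains, bandwidth filters, and additive white Gaussian quantization and channel noises. The controller may be nonlinear and time-varying, but may not let the state blow up. Over a horizon $T\to\infty$, the least range grows like $\gamma^*\sqrt{2\ln T}$. For a single-output plant with one NMP zero, $\gamma^*$ is the arithmetic mean of the optimal root-mean-square errors with and without that zero. We also give a closed form for multi-output plants with one NMP zero, where nonlinear control saves at most one bit per channel over linear time-invariant (LTI) control. For single-output plants, LTI control is optimal exactly when the zeros do not raise the mean-square limit. With at most $n$ NMP zeros, the largest possible saving is $\frac12\log_2n+O(\log\log n)$ bits per channel.

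## I. INTRODUCTION

A networked control system (NCS) closes its loop through quantizers, band-limited links and noisy channels. The resulting performance limits can often be expressed through the unstable poles and NMP zeros of the plant. Chen, Qiu and Toker [2] did this for tracking over ideal links. Braslavsky et al. [3] found the signal-to-noise ratio needed for stabilization, Rojas et al. [4] added bandwidth and coloured noise, and Li et al. [5] treated multi-input multi-output (MIMO) plants. Chen, Gui, Wu, Liu and Yan [1] combined channel noise, quantization, bandwidth and encoder gains. Their mean-square limit is the sum of a reference part $J_1^*$ and a network part $J_2^*$.

The analysis in [1] supposes that the quantizer ranges are large enough to make overload improbable. With an unstable plant and Gaussian channel noise, this can hold only for a finite time. The supposition also matters for design: raising the encoder gains drives $J_2^*$ to zero, and only the finite ranges forbid doing so. We therefore ask:

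*What is the smallest range with which some controller avoids overload up to time $T$?*

For one output, [1] suggests the answer $\sqrt{2J_2^*\ln T}$, the peak of the optimal Gaussian closed loop. This is correct for minimum phase (MP) plants, but it can be far too large for NMP plants.

The closest earlier work is that of Meerkov and Runolfsson [6], [7]. They maximized residence times over linear feedbacks and found the limits set by NMP zeros and measurement noise. Their variance bounds correspond to our LTI benchmark $\gamma_L$. Huang and Bitmead [8] studied escape times in quantized feedback. For fully observed diffusions, Fleming and Tsai [9] and Dupuis and McEneaney [10] related escape problems to deterministic games, and Clark and Vinter [11] solved a class of such games. We borrow that principle as a tool. Stoorvogel [12] showed that nonlinear control can beat linear control against amplitude-bounded disturbances. To our knowledge, the published results neither evaluate the limit over all causal controllers in the present problem nor determine how much LTI control loses.

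Under the assumptions of Section III, which include the Gaussian quantization model used in the theorems of [1], the contributions are as follows.

(i) For plants with one NMP zero, the limit $\gamma^*$ is found in closed form. For a single-input single-output (SISO) plant with unit range weight,
$$\gamma^*=\tfrac12\Big(\sqrt{J_m}+\sqrt{J_2^*}\Big),$$
where $J_m$ is the value of $J_2^*$ without the zero.

(ii) For SISO plants with any number of NMP zeros, LTI control is optimal if and only if $J_2^*=J_m$.

(iii) With $n_z\ge1$ NMP zeros, $(\gamma_L/\gamma^*)^2\le160\,n_z\ln(4n_z)$, whatever the channels and poles. For every even $n_z$, some SISO plant has $(\gamma_L/\gamma^*)^2>n_z$.

Section II fixes notation, and Section III formulates the problem. Section IV treats SISO and then MIMO systems. Section V gives an example, and Section VI concludes.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the $\mathcal L_2$ or $\mathcal H_2$ norm. The class of real, stable, proper rational matrices is $\mathbf R\mathcal H_\infty$. A matrix $X\in\mathcal H_2$ has impulse response $\check X$ and rows $X_i$. Transfer matrices act on signals from zero initial conditions. Throughout, $\theta=\sqrt{2\ln T}$, and "with high probability" means with probability tending to one as $T\to\infty$.

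We use two standard Gaussian facts.

**(F1)** Let $Y(t,s)$ be a continuous centered Gaussian field, stationary in $t$, with $s$ in a compact set and variances at most $\sigma^2$. For each $\epsilon>0$, with high probability $|Y(t,s)|\le(\sigma+\epsilon)\theta$ for all $s$ and $0\le t\le T$. This follows from the Borell–TIS inequality [13] and a union bound.

**(F2)** Let $W$ be a standard Brownian motion, and let $W+g$ denote its shift by $\int_0^\cdot g$. If $\|g\|_2\le\vartheta$ and $\mathbb P(W+g\in\mathcal A)\ge\delta$, then $\mathbb P(W\in\mathcal A)\ge\Phi(\Phi^{-1}(\delta)-\vartheta)$, where $\Phi$ is the normal distribution function. This follows from the Cameron–Martin formula and the Neyman–Pearson lemma.

## III. PROBLEM FORMULATION

The loop is that of [1] with zero reference. The plant is $y=Gu$, and the controller receives
$$A^{-1}\big[n+F(q+Ay)\big].$$
Here $A=\mathrm{diag}\{\lambda_i\}$, with $\lambda_i>0$, is the encoder, and $F=\mathrm{diag}\{f_i\}$ models the bandwidth. The signals $q$ and $n$ are the quantization and channel noises. We assume the following.

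- $G$ is real rational, strictly proper and right invertible, with $m$ outputs and no poles or zeros on the imaginary axis.
- Its unstable poles $p_k$, of which there is at least one, and its $n_z$ NMP zeros $z_k$ are simple and distinct. Their unit output directions are $\omega_k$ and $\eta_k$, so $\eta_k^HG(z_k)=0$.
- $F\in\mathbf R\mathcal H_\infty$ may be NMP, and $F(p_k)\omega_k\ne0$.
- The components of $q$ and $n$ are independent white Gaussian noises with intensities $\sigma_{qi}^2\ge0$ and $\sigma_{ni}^2>0$.
- The state $x$ of minimal realizations of $G$ and $F$ has an initial law with a density, independent of the noises.

A *causal controller* may be nonlinear, time-varying, randomized and dependent on $T$. We require the usual well-posedness: $u$ has locally integrable paths and is a progressively measurable functional of the randomization and of the signal that would be received under $u=0$.

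Quantizer $i$ has input $\lambda_iy_i$ and nominal range $M_i$. Put $\mu_i=M_i/\lambda_i$. We keep the quantization steps, and hence the noises, fixed, and multiply all ranges by $\gamma\theta$. Let $P_T(\gamma)$ be the supremum, over causal controllers, of the probability that
$$|y_i(t)|\le\gamma\mu_i\theta\quad\text{and}\quad\|x(t)\|\le T\qquad\text{for all }i\text{ and }0\le t\le T.\tag{1}$$
The *range limitation* is the number $\gamma^*$ such that $P_T(\gamma)\to1$ for $\gamma>\gamma^*$ and $P_T(\gamma)\to0$ for $\gamma<\gamma^*$. Lemma 3 shows that it exists.

Under a fixed stabilizing LTI controller, $\max_{t\le T}|y_i(t)|/\theta$ tends to the stationary standard deviation of $y_i$ [14]. The LTI benchmark $\gamma_L$ and the network part $J_2^*$ of [1] are therefore
$$\gamma_L^2=\inf_{\rm LTI}\max_i\frac{\mathbb Ey_i^2}{\mu_i^2},\qquad J_2^*=\inf_{\rm LTI}\mathbb E\|y\|^2 .$$
Doubling a range costs one bit. Hence nonlinear control asymptotically saves $\log_2(\gamma_L/\gamma^*)$ bits per channel.

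*Remark 1:* The state bound in (1) stops the controller from cancelling NMP zeros with an exploding input. The density assumption excludes a plant known to rest exactly at its equilibrium.

After rescaling the received signal, the system reads
$$dx=(\mathsf Ax+\mathsf Bu)\,dt+\mathsf E\,dw,\qquad y=\mathsf Cx,\qquad d\zeta=\mathsf C_0x\,dt+\mathsf D\,dw,$$
where $w$ is a standard Brownian motion and $\mathsf D\mathsf D^T=I$. Our assumptions give a stabilizing steady-state Kalman filter, with error covariance $\mathsf P$ and gain $\mathsf L=\mathsf P\mathsf C_0^T+\mathsf E\mathsf D^T$:
$$d\hat x=(\mathsf A\hat x+\mathsf Bu)\,dt+\mathsf L\,d\nu,\qquad d\nu=d\zeta-\mathsf C_0\hat x\,dt .$$
Set $\tilde x=x-\hat x$, $\hat y=\mathsf C\hat x$, $e=\mathsf C\tilde x$ and $a_i^2=(\mathsf C\mathsf P\mathsf C^T)_{ii}$. Terms divided by a vanishing $a_i$ are omitted below.

Next stack the rows $-\eta_k^H\mathsf C(z_kI-\mathsf A)^{-1}$, taken on the plant states, and pass to real coordinates. This gives matrices $\Theta,Z,B$ with
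$$\Theta\mathsf A=Z\Theta+B\mathsf C,\qquad\Theta\mathsf B=0,\qquad\Theta\mathsf E=0.\tag{2}$$
The eigenvalues of $Z$ are the $z_k$, and $(Z,B)$ is controllable. We may therefore choose coordinates in which
$$Z+Z^T=BB^T.\tag{3}$$
Then
$$\int_0^\infty e^{-Zt}BB^Te^{-Z^Tt}dt=\int_0^\infty e^{-Z^Tt}BB^Te^{-Zt}dt=I.\tag{4}$$
With $\Gamma=\Theta\mathsf L$, the vector $\xi=\Theta\hat x$ obeys $d\xi=(Z\xi+B\hat y)dt+\Gamma d\nu$ under every controller. Define
$$L(s)=I-B^T(sI+Z^T)^{-1}B,\qquad H(s)=-B^T(sI+Z^T)^{-1}\Gamma .$$
By (3), $L$ is all-pass. Finally, fix a stabilizing feedback $\mathsf K$ of the plant states and write $u=\mathsf K\hat x+u'$. Then
$$\hat y=T_0\dot\nu+Nu',\tag{5}$$
where $T_0$ is stable and strictly proper, and $N$ is the numerator of a right coprime factorization of $G$.

**Lemma 1.** *If $\tilde x$ is stationary, there are a standard Brownian motion $\bar w$ and smooth, exponentially decaying kernels $k_i$ such that*
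$$\nu=\mathsf D\bar w,\qquad e_i(t)=\int_0^\infty k_i(s)^T\,d\bar w(t+s),\qquad\|k_i\|_2=a_i .$$

*Proof:* This is the backward model of stochastic realization theory [15]. Write $d\tilde x=\mathsf A_c\tilde x\,dt+\mathsf E_c\,dw$. Restrict to the range of $\mathsf P$ and normalize $\mathsf P=I$ there. Then $\mathsf A_c+\mathsf A_c^T+\mathsf E_c\mathsf E_c^T=0$ and $\mathsf D\mathsf E_c^T=-\mathsf C_0$.

Put $d\bar w=dw-\mathsf E_c^T\tilde x\,dt$. This is an all-pass image of $dw$, so $\bar w$ is Brownian, and $\mathsf D\,d\bar w=d\nu$. Moreover $d\tilde x=-\mathsf A_c^T\tilde x\,dt+\mathsf E_c\,d\bar w$. The stationary solution of this equation is $\tilde x(t)=-\int_0^\infty e^{\mathsf A_c^Ts}\mathsf E_c\,d\bar w(t+s)$. ∎

**Lemma 2.** *Let $\varphi(s)=(1+\tau s)^{-d}$.*

*(a) There is an integer $d$ such that, for every $\tau>0$, the equations $NQ_1=\varphi L$ and $NQ_2=\varphi(H-T_0)$ have strictly proper solutions in $\mathbf R\mathcal H_\infty$.*

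*(b) Let $\mathcal X$ be the set of real $X\in\mathcal H_2$ with $\int_0^\infty e^{-Zt}B\check X(t)\,dt=-\Gamma$. Then*
$$\gamma_L^2=\inf_{X\in\mathcal X}\max_i\frac{a_i^2+\|X_i\|_2^2}{\mu_i^2},\qquad J_2^*=J_m+J_z,$$
*where $J_m=\sum_ia_i^2$ and $J_z=\|\Gamma\|_F^2=\min_{\mathcal X}\|X\|_2^2$.*

*Proof:* By the Smith form of $N$, a stable $Y$ equals $NQ$ with $Q$ stable, possibly improper, exactly when $\eta_k^HY(z_k)=0$ for all $k$. A large $d$ makes $\varphi Q$ strictly proper.

Let $\psi^HZ=z_k\psi^H$, so that $\psi^HB$ is a nonzero multiple of $\eta_k^H$. By (3), $\psi^HBB^T=\psi^H(z_kI+Z^T)$. Hence $\psi^HBL(z_k)=0$ and $\psi^HBH(z_k)=-\psi^H\Gamma$. By (2),
$$BT_0+\Gamma=(sI-Z)\Theta(sI-\mathsf A-\mathsf B\mathsf K)^{-1}\mathsf L,$$
so $\psi^HBT_0(z_k)=-\psi^H\Gamma$ as well. This proves (a), and shows that $T_0,H\in\mathcal X$.

The stabilizing LTI controllers are given by $u'=Q\dot\nu$ with $Q\in\mathbf R\mathcal H_\infty$. They yield $\hat y=X\dot\nu$ with $X=T_0+NQ\in\mathcal X$, and $\mathbb Ey_i^2=a_i^2+\|X_i\|_2^2$ by Lemma 1. Conversely, every rational $X\in\mathcal X$ is the limit as $\tau\to0$ of the achievable matrices $T_0+\varphi(X-T_0)$, with $d$ large. Rational matrices are dense in $\mathcal X$. By (4), $H$ is the element of least norm, and $\|H\|_2=\|\Gamma\|_F$. ∎

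The covariance $\mathsf P$ does not depend on $\mathsf B$. Thus $J_m$ is the value of $J_2^*$ when the zeros are removed by actuating every plant state.

We now introduce the game used in the proofs. Let $\mathcal B$ be the unit ball of $\mathcal L_2([0,\infty);\mathbb R^m)$. For $v\in\mathcal B$, put $\rho(t)=(1-\int_0^t\|v\|^2)^{1/2}$. A *strategy of level $\gamma$* is a map $v\mapsto c$ on $\mathcal B$ with three properties.

- It is nonanticipative: inputs that agree on $[0,t]$ give outputs that agree on $[0,t]$.
- **(G1)** $|c_i(t)|+a_i\rho(t)\le\gamma\mu_i$ for all $i$ and almost all $t$.
- **(G2)** The solution of $\dot\xi=Z\xi+Bc+\Gamma v$, $\xi(0)=0$, is bounded. Equivalently, $\int_0^\infty e^{-Zt}(Bc+\Gamma v)\,dt=0$.

By (3), the substitution $c=g-B^T\xi$ turns the equation in (G2) into
$$\dot\xi=-Z^T\xi+Bg+\Gamma v,\qquad c=Lg+Hv .\tag{6}$$
For $X\in\mathcal X$, the linear strategy $c=Xv$ satisfies (G2). By the Cauchy–Schwarz inequality, it has level $\max_i(a_i^2+\|X_i\|_2^2)^{1/2}/\mu_i$.

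**Lemma 3.** *The range limitation $\gamma^*$ exists and equals the infimum of the levels of strategies. In particular, $\max_ia_i/\mu_i\le\gamma^*\le\gamma_L$.*

*Proof:* **Achievability.** Take a strategy of level $\gamma_1<\gamma$. Put $\vartheta=(1+\epsilon)\theta$, where $(1+\epsilon)\gamma_1<\gamma$. Let $\tau$ be small, and let $S$ be a large multiple of $\tau$. Start the filter at $\hat x(0)=0$.

Set $t_k=k\tau$ and $\Delta_k=\nu(t_k)-\nu(t_{k-1})$, with $\Delta_k=0$ for $k\le0$. On $[t_k,t_{k+1})$, let $v$ be $\Delta_k/(\tau\vartheta)$ rounded toward zero to the lattice $\tau\mathbb Z^m$. With high probability, both of the following hold on $[0,T]$:

1. The processes $\nu$ and $e$ oscillate by at most $\tau^{1/3}\vartheta$ on every interval of length $\tau$.
2. For all $k$ and $i$, $\ \tau^{-1}\sum_{j=k-3S/\tau}^k\|\Delta_j\|^2+e_i(t_k)^2/a_i^2\le\vartheta^2$.

For stationary $\tilde x$, the first follows from (F1), since the increments have variance $O(\tau)$. By Lemma 1, the sum in the second is chi-square with a bounded number of degrees of freedom. It exceeds $\vartheta^2$ with probability at most $T^{-(1+\epsilon)^2+o(1)}$, so a union bound applies. The actual error differs from the stationary one by a decaying transient. This changes the relevant norms by a random amount independent of $T$, which is negligible against $\theta$.

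Let $\alpha_j$, $j\ge0$, be the tent functions of height one on $[(j-1)S,(j+1)S]$. They sum to one on $[0,\infty)$. On the support of each $\alpha_j$ in $[0,\infty)$, run a fresh copy of the strategy driven by $v$. Call its output $c^j$ and its state $\xi^j$.

By property 2, no copy exceeds its energy budget. Should one do so, the controller sets $u'=0$ from then on. Each copy meets only finitely many possible inputs, so the construction is measurable. By (G2), the states $\xi^j$ are bounded by a constant independent of $\tau,S,T$.

Put $c=\sum\alpha_jc^j$ and $\xi^\circ=\sum\alpha_j\xi^j$. Then $\dot\xi^\circ=Z\xi^\circ+Bc+\Gamma v+O(1/S)$. With $g=c+B^T\xi^\circ$, equation (6) gives $c=Lg+Hv+O(1/S)$. Apply the control $u'=\vartheta(Q_1g+Q_2v)$. By (5) and Lemma 2,
$$\hat y=\vartheta\varphi c+T_0(\dot\nu-\vartheta\varphi v)+O(\vartheta/S).$$

The kernel of $\varphi$ is a probability density with mean $d\tau$. Before rounding, $\vartheta\int v$ is the piecewise linear interpolant of $\nu$, delayed by $\tau$. Since $sT_0$ is proper and stable, property 1 makes the middle term $O(\tau^{1/3}\vartheta)$.

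Let $t\in[t_k,t_{k+1})$. By property 2, every copy active at a time in $[t-S,t]$ has $\rho\ge|e_i(t_k)|/(a_i\vartheta)$ at that time. Hence (G1) gives
$$|(\varphi c)_i(t)|\le\gamma_1\mu_i-|e_i(t_k)|/\vartheta+O(1/S).$$
Adding $e_i(t)$, we obtain $|y_i(t)|\le\vartheta(\gamma_1\mu_i+O(\tau^{1/3})+O(1/S))$. This is below $\gamma\mu_i\theta$ for small $\tau$ and large $S$. Also $u'=O(\theta)$, so $x=O(\theta)$ with high probability by (F1). Thus $P_T(\gamma)\to1$.

**Converse.** Let $\gamma<\gamma_1$, where no strategy has level $\gamma_1$. Put $\vartheta=(1-\epsilon)\theta$, where $\gamma<(1-\epsilon)\gamma_1$.

By absolute continuity, it suffices to treat $x(0)=\hat x(0)+\tilde x(0)$ with independent summands of laws $\mathcal N(0,I)$ and $\mathcal N(0,\mathsf P)$. Then Lemma 1 applies. Moreover, $\hat x$ is adapted to the filtration generated by $\hat x(0)$, the randomization and $\bar w$.

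*Step 1: finitely many inputs suffice.* The set $\mathcal C=\{c:|c_i|\le\gamma_1\mu_i+a_i\}$ is weak-* compact in $\mathcal L_\infty$. Nonanticipativity for a pair of inputs is a closed condition on maps $\mathcal B\to\mathcal C$. For each $v$ and integer $\ell$, so are the conditions
$$\Big\|\int_0^\infty e^{-Zt}(Bc+\Gamma v)dt\Big\|\le\frac1\ell,\qquad\sum_i\int_0^\ell(|c_i|+a_i\rho-\gamma_1\mu_i)_+\,dt\le\frac1\ell.\tag{7}$$
No map satisfies all of them. By Tychonoff's theorem, there are an $\ell$ and a finite set $\mathcal B_0\subset\mathcal B$ such that no nonanticipative map $\mathcal B_0\to\mathcal C$ satisfies (7) throughout $\mathcal B_0$.

*Step 2: bad windows.* For $S\ge\ell$, let $e^S$ be $e$ with the kernels $k_i$ truncated to $[0,S]$. Put $a_i^S=\|k_i1_{[0,S]}\|_2^2/a_i$, which tends to $a_i$. For large $S$, (F1) gives with high probability
$$|e_i-e_i^S|\le\mu_i(\gamma_1\vartheta-\gamma\theta)\quad\text{and}\quad\tilde x=O(\theta)\qquad\text{on }[0,T].$$
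On the event (1), integrate $\frac d{dt}\Theta x=Z\Theta x+By$ backward from $T$. This gives $\Theta x=O(\theta)$ on $[0,T/2]$. Hence $\|\xi\|\le C_0\vartheta$ there, with $C_0$ independent of $S$ and of the controller.

Divide $[0,T/2]$ into windows of length $2S$, and measure time from the start of a window. Call the window *bad* if $\|\xi(S)\|>C_0\vartheta$, or if $|\hat y_i(t)+e_i^S(t)|>\gamma_1\mu_i\vartheta$ for some $i$ and $t\le S$. Up to an event of vanishing probability, (1) excludes all bad windows.

*Step 3: each window is bad with enough probability.* Condition on the past of a window, and let $W$ be the increment of $\bar w$ within it. For $v\in\mathcal B_0$ and $t\in[0,\ell]$, consider the shifts
$$\pm\vartheta\mathsf D^Tv1_{[0,S]},\qquad\pm\vartheta\mathsf D^Tv1_{[0,t]}\pm\vartheta\rho(t)\,a_i^{-1}k_i(\cdot-t)1_{[t,t+S]} .$$
All have norm at most $\vartheta$. Fix $W$, and suppose that no shift of the first kind makes the window bad. On $[0,S]$ define
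$$c=\frac{\hat y(W+\vartheta\mathsf D^Tv)-\hat y(W-\vartheta\mathsf D^Tv)}{2\vartheta},$$
and set $c=0$ afterwards. This is a nonanticipative map $\mathcal B_0\to\mathcal C$.

The corresponding scaled difference of $\xi$ solves the equation in (G2) and has norm at most $C_0$ at time $S$. The first inequality of (7) therefore holds when $S$ is large. So the second fails for some $v$.

Suppose that, for this $v$ and a given $t$, no shift of the second kind makes the window bad. The part of such a shift after $t$ leaves $\hat y(t)$ unchanged and moves $e_i^S(t)$ by $\pm\vartheta\rho(t)a_i^S$. Comparing the four signs gives
$$|c_i(t)|+a_i^S\rho(t)\le\gamma_1\mu_i .$$
Choose $S$ so that $\sum_i(a_i-a_i^S)\le1/(2\ell^2)$. Such times then contribute at most $1/(2\ell)$ to the second expression in (7). Its total integrand never exceeds $2\sum_ia_i$. Hence the remaining times have measure at least $1/(4\ell\sum_ia_i)$.

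We have shown that, for every $W$, a randomly chosen shift makes the window bad with probability at least some $\delta>0$. Here $\delta$ is independent of $T$ and of the controller. By Fubini's theorem, one fixed shift makes the window bad with probability at least $\delta$. By (F2), the unshifted window is bad with conditional probability at least $T^{-(1-\epsilon)^2+o(1)}$. There are $\lfloor T/4S\rfloor$ windows, so $P_T(\gamma)\to0$.

The last assertion follows from (G1) with $v=0$ and from the linear strategies. ∎

## IV. RANGE LIMITATIONS OF NCSs

### A. SISO NCSs

In this subsection $m=1$ and $\mu_1=1$. We write $a=a_1$, so that $J_m=a^2$ and $\gamma_L=\sqrt{J_2^*}$.

**Theorem 1.** *If the plant has exactly one NMP zero, then*
$$\gamma^*=\tfrac12\Big(\sqrt{J_m}+\sqrt{J_2^*}\Big).$$

*Proof:* For later use, we allow $\Gamma$ to be a row vector. If $J_z=0$, the strategy $c=0$ has level $a$, and we are done. Otherwise, take $Z=z$ and $B=\sqrt{2z}$. With $\chi=\sqrt{z/2}\,\xi$,
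$$\dot\chi=z(\chi+c)+\sqrt{z/2}\,\Gamma v .$$
Let $\kappa=\frac12(a+\sqrt{a^2+J_z})$. It satisfies $\kappa=a+J_z/(4\kappa)$.

For the lower bound, take $v=\sqrt{2\beta}\,e^{-\beta t}\Gamma^T/\|\Gamma\|$, for which $\rho=e^{-\beta t}$. Conditions (G2) and (G1) give
$$\frac{\sqrt{z\beta J_z}}{z+\beta}=-z\int_0^\infty e^{-zt}c\,dt\le\gamma-\frac{az}{z+\beta}.$$
With $\beta=z\tan^2\phi$, this reads $2\gamma\ge a+a\cos2\phi+\sqrt{J_z}\sin2\phi$. Optimizing over $\phi$ yields $\gamma\ge\kappa$.

For the upper bound, let $\delta=\gamma-\kappa>0$ and use the feedback
$$c=-(\gamma-a\rho)\,\mathrm{sat}(\chi/\delta),\tag{8}$$
where sat clips to $[-1,1]$. Condition (G1) holds. Put $\Psi=|\chi|+\kappa\rho-\gamma$. Then $\Psi\le0$ whenever $|\chi|\le\delta$, and in particular initially. When $|\chi|>\delta$ and $\rho>0$,
$$\begin{aligned}\dot\Psi&\le z(|\chi|-\gamma+a\rho)+\sqrt{zJ_z/2}\,\|v\|-\frac{\kappa\|v\|^2}{2\rho}\\&\le z(|\chi|-\gamma+a\rho)+\frac{zJ_z\rho}{4\kappa}=z\Psi .\end{aligned}$$
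Once $\rho=0$, the input $v$ vanishes and the same bound holds. Hence $\Psi\le0$ at all times, which proves (G2). Lemmas 2 and 3 complete the proof. ∎

*Remark 2:* The law (8) pushes against the zero dynamics as hard as possible, while reserving the margin $a\rho$ for the unseen estimation error. A large excursion and a large estimation error are unlikely to coincide. The margin can therefore shrink as the excursion develops.

**Corollary 1.** *Let the plant have one unstable pole $p$ and one NMP zero $z$. Let the filter $f$ have NMP zeros $s_k$ and MP part $f_m$. Let $h$ be the stable MP spectral factor of $(\sigma_n^2+\sigma_q^2|f|^2)/\lambda^2$. Then*
$$\gamma^*=\sqrt{2p}\,\Big|\frac{h(p)}{f_m(p)}\Big|\prod_k\Big|\frac{p+\bar s_k}{p-s_k}\Big|\cdot\frac{\max\{p,z\}}{|p-z|}.$$
*The same formula gives $\gamma_L$ when $\max\{p,z\}$ is replaced by $p+z$.*

*Proof:* As in [4], $J_2^*$ is the least $\|Y\|_2^2$ over $Y\in\mathcal H_2$ with $Y(p)=-h(p)/f(p)$ and $Y(z)=0$. Dropping the second condition gives $J_m$. Thus $J_m=2p|h(p)/f(p)|^2$ and $J_2^*=J_m(p+z)^2/(p-z)^2$. Apply Theorem 1. ∎

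*Remark 3:* In this case an all-pass factor costs the same in $J_2^*$ whether it lies in the filter or in the plant. For the range, the two locations differ. A filter zero costs its full factor, whereas a plant zero costs strictly less.

**Theorem 2.** *For any number of NMP zeros, $\gamma^*=\gamma_L$ if and only if $J_2^*=J_m$.*

*Proof:* If $J_z=0$, Lemma 3 gives $\gamma^*=a=\gamma_L$. Suppose that $J_z>0$. Write $J=J_2^*$ and $\Lambda(t)=B^Te^{-Z^Tt}B$, and choose $s_0>0$ with $\int_0^{s_0}|\Lambda|\le\frac12$. The autocorrelation $R(s)=\int_0^\infty\check H(t)\check H(t+s)dt$ satisfies
$$R_1:=\sup_{s\ge s_0}|R(s)|<R(0)=J_z .$$
Let $c_0=Hv$. Let $g=\operatorname{sign}c_0$ when $|c_0|>(R_1+J_z)/(2\sqrt J)$, and $g=0$ otherwise. Define $c=c_0-\delta Lg$. By (6), this strategy satisfies (G2).

The number $c_0(t)+a\rho(t)$ is the inner product of the unit vector $(v(t-\cdot)1_{[0,t]},\rho(t))$ with $(\check H,a)$, which has norm $\sqrt J$. Suppose that it is at least $\sqrt J(1-\epsilon^2/2)$. Then the unit vector lies within $\epsilon$ of $(\check H,a)/\sqrt J$, so
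$$|c_0(t-s)-R(s)/\sqrt J|\le\epsilon\sqrt{J_z}\qquad(s\ge0).$$
For small fixed $\epsilon$, this forces $g(t)=1$ and $g(t-s)=0$ for $s\ge s_0$. Hence $\frac12\le(Lg)(t)\le\frac32$. For small $\delta$, we get $|c(t)|+a\rho(t)\le\sqrt J-\delta/2$. The negative sign is symmetric.

At all other times,
$$|c|+a\rho\le\sqrt J(1-\epsilon^2/2)+\delta(1+\|\Lambda\|_{\mathcal L_1}).$$
For small $\delta$, the level is therefore strictly below $\sqrt J$. ∎

Theorem 1 bounds $\gamma_L/\gamma^*$ by 2 when there is one zero. No constant bound holds in general.

**Theorem 3.** *For every even $n_z\ge2$, there is a SISO plant with $n_z$ NMP zeros for which $F=1$ and $\gamma_L^2>n_z(\gamma^*)^2$.*

*Proof:* Take $\lambda=1$, $\sigma_n^2+\sigma_q^2=1$, $0<p<1$, $\Omega_k=4^k\Omega$, and
$$G(s)=\frac1{s+1}\prod_{k=1}^{n_z/2}\frac{(s-1)^2+\Omega_k^2}{(s-p)^2+\Omega_k^2}.$$
The Kalman filter reflects the unstable poles, so
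$$1+\mathsf C(sI-\mathsf A)^{-1}\mathsf L=\prod_i\frac{s+\bar p_i}{s-p_i},\qquad a^2=2n_zp .$$
In complex modal coordinates, with $z_k=1+\mathrm j\Omega_k$, the game is
$$\dot\xi_k=z_k\xi_k+c-g_kv,\qquad g_k=\mathsf C(z_kI-\mathsf A)^{-1}\mathsf L .$$
As $\Omega\to\infty$, each $g_k$ tends to $g=2p/(1-p)$. The set $\mathcal X$ is defined by $X(z_k)=g_k$ and the conjugate conditions. Their Gram matrix, with entries $1/(z_k+\bar z_l)$, tends to $I/2$. Hence $J_z\to2n_zg^2$.

Put $\tau=2\pi/\Omega$. We use the classical argument for lacunary series [16]. Four terms $\pm4^k$ sum to zero only if they cancel in pairs. So, under the uniform distribution on $[0,\tau]$, the function $Y=\operatorname{Re}\sum_k\bar b_ke^{-\mathrm j\Omega_ks}$ satisfies
$$\mathbb EY^2=\|b\|^2/2,\qquad\mathbb EY^4\le3(\mathbb EY^2)^2 .$$
Hölder's inequality gives $\mathbb E|Y|\ge\|b\|/\sqrt6$. By the Hahn–Banach theorem, each $b\in\mathbb C^{n_z/2}$ then admits a real function $c_b$ with
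$$|c_b|\le\sqrt6\,\|b\|,\qquad\tau^{-1}\int_0^\tau e^{-\mathrm j\Omega_ks}c_b(s)\,ds=b_k .$$

On the $i$th period, apply $c(i\tau+s)=e^sc_b(s)$. Choose $b$ opposite to $\xi(i\tau)$, with norm $\min\{\beta,\varrho_i/\tau\}$, where $\varrho_i=\|\xi(i\tau)\|$. Let $\bar g=\max|g_k|$, and let $E_i$ be the $\mathcal L_2$ norm of $v$ on that period. Bessel's inequality for the frequencies $\pm\Omega_k$ gives
$$\varrho_{i+1}\le e^\tau\Big[(\varrho_i-\tau\beta)_++\bar g\sqrt{\tau/2}\,E_i\Big].$$
Define $\beta$ by
$$\tau\beta\sum_{k\ge1}e^{-k\tau}=\bar g\sqrt{\tau/2}\,(1-e^{-2\tau})^{-1/2}.$$
Suppose that the last index before $i$ with $\varrho\le\tau\beta$ is $i-r$. Iterate from there and use $\sum E_k^2\le1$:
$$e^{-r\tau}\varrho_i\le\tau\beta\sum_{k\ge1}e^{-k\tau}-\tau\beta\sum_{k=1}^{r-1}e^{-k\tau}.$$
Thus $\varrho_i\le\tau\beta/(1-e^{-\tau})$, and (G2) holds.

The level is at most $a+\sqrt6\,\beta e^\tau$, and $\beta\to g/2$. Consequently
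$$\liminf_{\Omega\to\infty}\Big(\frac{\gamma_L}{\gamma^*}\Big)^2\ge\frac{2n_zg^2}{\big(\sqrt{2n_zp}+\sqrt{3/2}\,g\big)^2}.$$
The right side tends to $4n_z/3$ as $p\to1$. ∎

### B. MIMO NCSs

**Theorem 4.** *(a) If the plant is MP, then $\gamma^*=\gamma_L=\max_ia_i/\mu_i$.*

*(b) Let the plant have exactly one NMP zero, with real unit direction $\eta$. Put $\bar a=\sum_i|\eta_i|a_i$ and $\bar\mu=\sum_i|\eta_i|\mu_i$. Then*
$$\gamma^*=\max\left\{\max_i\frac{a_i}{\mu_i},\ \frac{\bar a+\sqrt{\bar a^2+J_2^*-J_m}}{2\bar\mu}\right\},\qquad\gamma_L\le2\gamma^*.$$

*Proof:* For (a), take $X=0$ in Lemma 2 and use Lemma 3.

For (b), we have $B=\sqrt{2z}\,\eta^T$, so only $\tilde c=\eta^Tc$ enters (G2). Condition (G1) implies $|\tilde c|\le\gamma\bar\mu-\bar a\rho$. Conversely, if $\gamma>\max_ia_i/\mu_i$, every such $\tilde c$ is realized by
$$c_i=\operatorname{sign}(\eta_i)\,\frac{\gamma\mu_i-a_i\rho}{\gamma\bar\mu-\bar a\rho}\,\tilde c .$$
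This is the game solved in Theorem 1, with $a$ replaced by $\bar a$ and $\gamma$ by $\gamma\bar\mu$. The formula follows.

Now put $b_i=2\gamma^*\mu_i-a_i>0$ and $\bar b=\sum_i|\eta_i|b_i$. The formula gives $\bar b\ge\sqrt{J_z}$. The matrix with rows
$$\check X_i(t)=-\operatorname{sign}(\eta_i)\,(b_i/\bar b)\sqrt{2z}\,e^{-zt}\,\Gamma$$
belongs to $\mathcal X$ and has $\|X_i\|_2\le b_i$. Since $a_i^2+b_i^2\le(2\gamma^*\mu_i)^2$, Lemma 2 gives $\gamma_L\le2\gamma^*$. ∎

*Remark 4:* Squared components of the zero direction appear in the mean-square limit of [1]. Here the channels pool their ranges with the weights $|\eta_i|$. The factor 2 cannot be improved, as Corollary 1 shows when $z\to p$.

**Theorem 5.** *For every loop of Section III with $n_z\ge1$,*
$$\gamma_L^2\le160\,n_z\ln(4n_z)\,(\gamma^*)^2 .$$

*Proof:* Write $n=n_z$, and take a strategy of level $\gamma$. Lemma 2 and the minimax theorem give
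$$\gamma_L^2\le\gamma^2+\sup_\pi\inf_{X\in\mathcal X}\sum_i\frac{\pi_i\|X_i\|_2^2}{\mu_i^2},\tag{9}$$
where $\pi$ ranges over probability vectors. By concavity, positive $\pi$ suffice.

Fix $\pi$, multiply output $i$ by $\sqrt{\pi_i}/\mu_i$, and restore (3) by a change of coordinates. The infimum in (9) is now $\|\Gamma\|_F^2$, and the strategy satisfies $\|c(t)\|\le\gamma$. Pair (G2) with a vector $\psi$ and maximize over $v$. This gives
$$\|\Gamma^Te^{-Z^Tt}\psi\|_2\le\gamma\int_0^\infty\|B^Te^{-Z^Tt}\psi\|\,dt\qquad(\psi\in\mathbb R^n).\tag{10}$$
Put $b=16n^2$. We first treat zeros whose real parts lie in a bounded band, and then combine the bands.

*Step 1: one band.* Let $\mathcal V$ be a real invariant subspace of $Z^T$, of dimension $r$, whose eigenvalues have real parts in $[\sigma,\sigma b^2]$. Let $\Pi$ be its orthogonal projector. We claim that
$$\|\Pi\Gamma\|_F^2\le3r\,(2+5\ln4n)\,\gamma^2 .\tag{11}$$
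Compressing $Z,B,\Gamma$ to $\mathcal V$ preserves (3) and (10). In this step we use the compressed matrices.

Put $\Lambda(t)=B^Te^{-Z^Tt}B$. Apply (10) to each column of $B$, square, and add. By (4) and Minkowski's inequality,
$$\|\Gamma\|_F\le\gamma\int_0^\infty\|\Lambda\|_F\,dt .$$
By (4), $\int_t^\infty\|\Lambda\|_F^2=\|e^{-Z^Tt}B\|_F^2$. Therefore
$$\int_0^\infty\|\Lambda\|_F^2\,dt=2\operatorname{Tr}Z\le2r\sigma b^2,\qquad\int_0^\infty t\|\Lambda\|_F^2\,dt=r .$$
The all-pass matrix $L$ is a product of $r$ first-order factors. Hence
$$\|L'(\mathrm j\omega)\|_F\le\sum_k\frac{2\operatorname{Re}z_k}{|\mathrm j\omega+z_k|^2}.$$
This sum is at most $2n/\sigma$, and its integral is $2\pi r$. Parseval's identity gives $\int_0^\infty t^2\|\Lambda\|_F^2\,dt\le2nr/\sigma$.

Take the weight $W(t)=t_0+t+t^2/t_1$, with $t_0=1/(2\sigma b^2)$ and $t_1=2n/\sigma$. Then
$$\int_0^\infty W\|\Lambda\|_F^2\,dt\le3r,\qquad\int_0^\infty\frac{dt}W\le2+\ln\frac{t_1}{t_0}=2+5\ln4n .$$
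The Cauchy–Schwarz inequality proves (11).

*Step 2: distant bands are almost orthogonal.* Order the zeros by increasing real part. Let $\phi_1,\dots,\phi_n$ be a corresponding orthonormal Schur basis of $Z^T$. Say that $z_k$ lies in band $j$ if $b^j\le\operatorname{Re}z_k<b^{j+1}$. Let $\mathcal V_j$ be the spectral subspace of bands $j-1$ and $j$, with orthogonal projector $\Pi_j$. Define
$$\beta_j(s)=\prod_{z_l\text{ in bands}\,\le j-2}\frac{s-z_l}{s+\bar z_l}.$$
Since $Z+Z^T\succeq0$, the matrix $\beta_j(Z^T)$ is a contraction.

For $z_k$ in band $j$, set $\psi_k=\beta_j(Z^T)\phi_k$. This vector lies in $\mathcal V_j$, because $\beta_j(Z^T)$ annihilates the slower bands. Triangularity gives $\phi_k^H\psi_k=\beta_j(z_k)$.

At $z_k$, each factor of $\beta_j$ has modulus at most one and differs from one by at most $2/b$. Thus
$$\|\phi_k-\psi_k\|^2\le2-2\operatorname{Re}\beta_j(z_k)\le4n/b,\qquad\sum_k\|\phi_k-\psi_k\|^2\le\tfrac14 .$$
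Since the $\phi_k$ form an orthonormal basis,
$$\|\Gamma\|_F\le\Big(\sum_k\|\Gamma^T\psi_k\|^2\Big)^{1/2}+\tfrac12\|\Gamma\|_F .$$
The $\psi_k$ of band $j$ are images of orthonormal vectors under one contraction, and they lie in $\mathcal V_j$. They therefore contribute at most $\|\Pi_j\Gamma\|_F^2$ to the sum. Using $\sum_j\dim\mathcal V_j\le2n$ and (11), we obtain
$$\|\Gamma\|_F^2\le24n\,(2+5\ln4n)\,\gamma^2 .$$
Substitute this in (9) and let $\gamma\downarrow\gamma^*$. The bound $1+24n(2+5\ln4n)\le160n\ln4n$ finishes the proof. ∎

**Corollary 2.** *Among all loops of Section III with at most $n\ge2$ NMP zeros,*
$$\tfrac12\log_2(n-1)\le\sup\log_2\frac{\gamma_L}{\gamma^*}\le\tfrac12\log_2(160\,n\ln4n).$$

*Proof:* Combine Theorems 3, 4(a) and 5. ∎

*Remark 5:* The upper bound does not involve the number of channels, the poles, the filters or the noise levels. One channel already attains its leading term.

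## V. NUMERICAL STUDIES

Consider the example plant of [1], $G=(s-z)/((s+1)(s-p))$, with the filter $f=f_c/(s+f_c)$ and $\mu_1=1$. Spectral factorization gives
$$\sqrt{J_m}=\frac{\sqrt{2p}}\lambda\Big(\frac{\sigma_np}{f_c}+\sqrt{\sigma_n^2+\sigma_q^2}\Big).$$
Take $p=f_c=\lambda=2$, $\sigma_n=0.08$ and $\sigma_q=0.06$, so that $\sqrt{J_m}=0.18$. The following values are evaluated from Corollary 1.

| Zero $z$ | 0.5 | 1 | 1.8 | 3 | 8 |
|---|---|---|---|---|---|
| LTI limit $\gamma_L$ | 0.30 | 0.54 | 3.42 | 0.90 | 0.30 |
| Limit $\gamma^*$ | 0.24 | 0.36 | 1.80 | 0.54 | 0.24 |
| Bits saved | 0.32 | 0.58 | 0.93 | 0.74 | 0.32 |

The saving is largest near pole–zero cancellation. It can also be read as a gain in operating time. For $z=3$, a range that the best LTI controllers hold for time $T$ can be held for time $T^{25/9+o(1)}$ by nonlinear control.

## VI. CONCLUSIONS

We have studied the least quantizer range that supports the no-overload assumption of [1] over a long horizon. The limit has a closed form for plants with at most one NMP zero. For SISO plants, LTI control misses it whenever the zeros raise the mean-square limit. The largest loss from LTI control with $n$ zeros is $\frac12\log_2n$ bits to leading order.

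Two questions remain open. We have no closed form for two or more zeros, and we do not know whether the logarithm in Theorem 5 is necessary.
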